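# Discriminative Optimization: A Short Proof of the Convergence of Training Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discriminative Optimization (DO) solves estimation problems in computer vision with a sequence of linear maps learned by least squares. Vongkulbhisal, De la Torre, and Costeira proved that its training error decreases strictly under a monotonicity condition, and tends to zero, possibly at a linear rate, under stronger conditions. Their proof has two main stages: *(i)* an exact line search along a reference map, and *(ii)* an argument by contradiction on a product of contraction factors. This paper gives a proof that needs neither. We observe that each new residual is orthogonal both to the step that DO takes and to the step that the reference map would take. The whole theorem follows in a few lines, with the original hypotheses and the original rate. The same reasoning gives convergence under weaker conditions, and for the ridge regression used in practice.

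**Index Terms.** Optimization, iterative methods, least squares, orthogonal projection, supervised learning.

## 1 Introduction

Learned update rules are a common alternative to hand-designed cost functions in computer vision. DO [1], [2] is one such method, with applications to point cloud registration, camera pose estimation, and image denoising. Its main guarantee [1, Thm. 1] is that the learned maps reduce the training error, provided that some fixed reference map points every training instance toward its solution. A proof faces two difficulties: *(i)* the hypotheses concern the reference map, which the algorithm never uses, and *(ii)* the guaranteed progress per iteration can shrink along with the error. The proof in [1] meets the first by constructing an optimally scaled copy of the reference map, and the second by estimating an infinite product.

Consider instead the geometry of one iteration, with all instances stacked into a single vector. The old residual is the hypotenuse of a right triangle whose legs are the learned step and the new residual. Hence every nonzero step reduces the error, and the steps tend to zero, *whatever the features are*. The hypotheses are needed only to show that a small step forces a small error. This follows from a second right angle, between the new residual and the reference step.

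This view has three advantages. First, no competing map or step size has to be constructed. Second, convergence follows directly, with no recursion to unroll and no contradiction to reach. Third, it shows how little of the hypotheses is used, which lets us weaken them and include regularization. The complete proof is in Appendix A.1. It uses only the normal equations of least squares and the Cauchy–Schwarz inequality.

## 2 Related Works

### 2.1 Convergence of learned updates

Cascaded pose regression [3] comes with an exponential decay of the training error under a weak learner assumption. For the supervised descent method, Xiong and De la Torre [4] show that a suitable fixed map reduces the error when the features satisfy monotonicity and Lipschitz conditions at the solution. The strict decrease of DO's training error appeared in [2], and the full theorem in [1]. Wang et al. [5] later proved the strict decrease again, using the line search of [1]. To our knowledge, the argument of [1] is the simplest earlier proof of the full theorem, and we compare with it in Sec. 4.2.

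### 2.2 Projections and greedy approximation

The tools that we use are classical. Tracking a sequence of least-squares residuals by Pythagoras' theorem underlies the analysis of projection pursuit [6] and matching pursuit [7]. Borodin and Kopecká [8, Remark 2 and Thm. 1(i)] use it to obtain linear rates for remotest projections and greedy algorithms. Su et al. [9] use a similar decomposition for a variant of boosting. Bounding the error by the length of the step is also a standard way to analyze descent methods, as in the work of Luo and Tseng [10].

These works address other algorithms, and we invoke none of their theorems. Our contribution is to apply these ideas to DO, where they replace both stages of the existing proof.

## 3 Discriminative Optimization (DO)

In this section, we recall the training procedure of [1]. There are $N$ instances. Instance $i$ has an initial estimate $\mathbf{x}_0^{(i)}\in\mathbb{R}^p$, a ground truth $\mathbf{x}_*^{(i)}\in\mathbb{R}^p$, and a feature function $\mathbf{h}^{(i)}:\mathbb{R}^p\to\mathbb{R}^f$, which need not be continuous. For $t=0,1,\dots$, DO chooses any minimizer

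$$
\mathbf{D}_{t+1}\in\arg\min_{\mathbf{D}\in\mathbb{R}^{p\times f}}\ \frac1N\sum_{i=1}^N\big\|\mathbf{x}_t^{(i)}-\mathbf{x}_*^{(i)}-\mathbf{D}\mathbf{h}^{(i)}(\mathbf{x}_t^{(i)})\big\|^2+\lambda\|\mathbf{D}\|_F^2 \tag{1}
$$

and then sets

$$
\mathbf{x}_{t+1}^{(i)}=\mathbf{x}_t^{(i)}-\mathbf{D}_{t+1}\mathbf{h}^{(i)}(\mathbf{x}_t^{(i)}). \tag{2}
$$

Here $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $\lambda\ge0$. The theorem of [1] concerns $\lambda=0$. The *training error* is

$$
E_t=\sum_{i=1}^N\big\|\mathbf{x}_t^{(i)}-\mathbf{x}_*^{(i)}\big\|^2 .
$$

## 4 Theoretical Analysis of DO

In this section, we state the theorem, compare the two proofs, and give an extension.

### 4.1 Convergence of training error

**Definition 1** (Monotonicity at a point [1]). A function $\mathbf{f}:\mathbb{R}^p\to\mathbb{R}^p$ is

(i) *strictly monotone at* $\mathbf{x}_*$ if $(\mathbf{x}-\mathbf{x}_*)^\top\mathbf{f}(\mathbf{x})>0$ for all $\mathbf{x}\neq\mathbf{x}_*$,

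(ii) *strongly monotone at* $\mathbf{x}_*$ if there is an $m>0$ with $(\mathbf{x}-\mathbf{x}_*)^\top\mathbf{f}(\mathbf{x})\ge m\|\mathbf{x}-\mathbf{x}_*\|^2$ for all $\mathbf{x}$.

**Theorem 1** (Convergence of the training error [1, Thm. 1]). *Run (1) and (2) with $\lambda=0$. Suppose that some $\hat{\mathbf{D}}\in\mathbb{R}^{p\times f}$ makes $\hat{\mathbf{D}}\mathbf{h}^{(i)}$ strictly monotone at $\mathbf{x}_*^{(i)}$ for every $i$.*

*(i) If $E_t>0$, then $E_{t+1}<E_t$.*

*(ii) Suppose also that every $\hat{\mathbf{D}}\mathbf{h}^{(i)}$ is strongly monotone at $\mathbf{x}_*^{(i)}$, and let $m$ be the smallest of the $N$ constants. If there are $M>0$ and $H\ge0$ such that*

$$
\big\|\hat{\mathbf{D}}\mathbf{h}^{(i)}(\mathbf{x})\big\|^2\le H+M\big\|\mathbf{x}-\mathbf{x}_*^{(i)}\big\|^2\quad\text{for all } i \text{ and } \mathbf{x}, \tag{3}
$$

*then $E_t\to0$.*

*(iii) If $H=0$ in (ii), then the convergence is linear: $E_{t+1}\le(1-m^2/M)E_t$ for all $t$.*

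Appendix A.1 contains the proof. In words, the error drops by exactly the squared length of the learned step, so each part of Thm. 1 is a statement about that step. Strict monotonicity keeps it from vanishing before the solution is reached. The conditions in (ii) let it be small only when the error is small. When $H=0$, its length is at least a fixed fraction of the length of the residual.

### 4.2 Relation to the earlier proof

Table 1 compares our argument with that of [1, Appendix A.1].

**Table 1.** How the two proofs handle each task.

| Task | Proof in [1] | Proof in Appendix A.1 |
|---|---|---|
| Use the optimality of $\mathbf{D}_{t+1}$ | Construct a competitor $\alpha\hat{\mathbf{D}}$, choose $\alpha$ as a ratio of two sums, and check that both are positive | The new residual is orthogonal to two vectors |
| Strict decrease | Expand the competitor's error and evaluate its gain | The step is nonzero |
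| Convergence to zero | Unroll a recursion into a product, assume a positive limit, bound the product by a geometric sequence, and reach a contradiction | The steps tend to zero and control the error |
| Linear rate | Set $H=0$ in the one-step estimate | Set $H=0$ in the bound on the error |

The earlier proof has sixteen displays, several of them multi-line calculations, whereas ours has three. No quantitative information is lost: squaring (6) and substituting (5) recovers the one-step estimate of [1],

$$
m^2E_t^2\le(E_t-E_{t+1})(NH+ME_t).
$$

### 4.3 Ridge regression and weaker conditions

The experiments in [1] use ridge regression, which Thm. 1 does not cover. The same reasoning handles it. The following result is not needed for Thm. 1.

**Proposition 1** (Convergence with regularization). *Run (1) and (2) with any fixed $\lambda\ge0$. Suppose that $\hat{\mathbf{D}}\mathbf{h}^{(i)}$ is strictly monotone at $\mathbf{x}_*^{(i)}$ for every $i$. Then $E_{t+1}<E_t$ whenever $E_t>0$. Moreover, $E_t\to0$ if, for every $i$,*

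*(a) $\hat{\mathbf{D}}\mathbf{h}^{(i)}$ is bounded on bounded sets, and*

*(b) $(\mathbf{x}-\mathbf{x}_*^{(i)})^\top\hat{\mathbf{D}}\mathbf{h}^{(i)}(\mathbf{x})$ has a positive infimum on each shell $\varepsilon\le\|\mathbf{x}-\mathbf{x}_*^{(i)}\|\le R$, where $0<\varepsilon\le R<\infty$.*

Appendix A.2 contains the proof. Conditions (a) and (b) follow from the hypotheses of Thm. 1(ii). By compactness, they also hold whenever each $\hat{\mathbf{D}}\mathbf{h}^{(i)}$ is continuous and strictly monotone at $\mathbf{x}_*^{(i)}$. For continuous features, the hypothesis of Thm. 1(i) alone therefore drives the error to zero.

The linear rate does not extend to $\lambda>0$. For example, take $N=p=f=1$, $x_*=0$, $h(x)=x$, and $x_0\ne0$. The hypotheses of Thm. 1(iii) hold with $\hat D=m=M=1$, but the update is $x_{t+1}=\lambda x_t/(\lambda+x_t^2)$. Since $x_t\to0$, we get $E_{t+1}/E_t\to1$.

## 5 Conclusion and Discussions

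We derived the convergence theorem for DO from two orthogonality relations. One measures the decrease of the error by the learned step, and the other transfers the hypotheses from the reference map to that step. The proof uses the linearity of the maps only to know that the available steps form a subspace containing the reference step. It therefore applies to any vector space of regressors that contains a suitable reference regressor. Like the original theorem, our results concern the training set, and they make no claim about unseen instances.

## Appendix A: Proofs for Theoretical Results

### A.1 Proof of Thm. 1

*Proof.* Stack the instances into the residual, the learned step, and the reference step, all in $\mathbb{R}^{Np}$:

$$
\mathbf{r}_t=\big(\mathbf{x}_t^{(i)}-\mathbf{x}_*^{(i)}\big)_i,\qquad
\mathbf{s}_t=\big(\mathbf{D}_{t+1}\mathbf{h}^{(i)}(\mathbf{x}_t^{(i)})\big)_i,\qquad
\hat{\mathbf{s}}_t=\big(\hat{\mathbf{D}}\mathbf{h}^{(i)}(\mathbf{x}_t^{(i)})\big)_i . \tag{4}
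$$

By (1), $\mathbf{s}_t$ is the point closest to $\mathbf{r}_t$ in the subspace $\{(\mathbf{D}\mathbf{h}^{(i)}(\mathbf{x}_t^{(i)}))_i:\mathbf{D}\in\mathbb{R}^{p\times f}\}$. So $\mathbf{r}_{t+1}=\mathbf{r}_t-\mathbf{s}_t$ is orthogonal to this subspace, and in particular to $\mathbf{s}_t$ and $\hat{\mathbf{s}}_t$. Since $E_t=\|\mathbf{r}_t\|^2$, these two relations give

$$
E_t-E_{t+1}=\|\mathbf{s}_t\|^2,\qquad \mathbf{r}_t^\top\hat{\mathbf{s}}_t=\mathbf{s}_t^\top\hat{\mathbf{s}}_t . \tag{5}
$$

(i) If $E_t>0$, strict monotonicity gives $\mathbf{r}_t^\top\hat{\mathbf{s}}_t>0$. By (5), $\mathbf{s}_t\ne\mathbf{0}$, and so $E_{t+1}<E_t$.

(ii) Strong monotonicity, (5), Cauchy–Schwarz, and (3) give

$$
mE_t\le\mathbf{r}_t^\top\hat{\mathbf{s}}_t=\mathbf{s}_t^\top\hat{\mathbf{s}}_t\le\|\mathbf{s}_t\|\sqrt{NH+ME_t}. \tag{6}
$$

By (5), the nonnegative sequence $E_t$ is nonincreasing, so it converges. Thus the square root is bounded and $\|\mathbf{s}_t\|^2=E_t-E_{t+1}\to0$. By (6), $E_t\to0$.

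(iii) If $H=0$, then (6) gives $\|\mathbf{s}_t\|^2\ge(m^2/M)E_t$, so $E_{t+1}\le(1-m^2/M)E_t$ by (5). ∎

### A.2 Proof of Prop. 1

*Proof.* Keep the notation (4), and write $\langle\cdot,\cdot\rangle_F$ for the Frobenius inner product. The first-order condition for (1) is

$$
\mathbf{r}_{t+1}^\top\big(\mathbf{D}\mathbf{h}^{(i)}(\mathbf{x}_t^{(i)})\big)_i=N\lambda\langle\mathbf{D}_{t+1},\mathbf{D}\rangle_F\quad\text{for all }\mathbf{D}\in\mathbb{R}^{p\times f}.
$$

Taking $\mathbf{D}=\mathbf{D}_{t+1}$ and $\mathbf{D}=\hat{\mathbf{D}}$, and using $\mathbf{r}_t=\mathbf{r}_{t+1}+\mathbf{s}_t$, we obtain the analogues of (5):

$$
E_t-E_{t+1}=\|\mathbf{s}_t\|^2+2N\lambda\|\mathbf{D}_{t+1}\|_F^2, \tag{7}
$$

$$
\mathbf{r}_t^\top\hat{\mathbf{s}}_t=\mathbf{s}_t^\top\hat{\mathbf{s}}_t+N\lambda\langle\mathbf{D}_{t+1},\hat{\mathbf{D}}\rangle_F . \tag{8}
$$

If $E_t>0$, the left side of (8) is positive. Then $\mathbf{s}_t$ and $\lambda\mathbf{D}_{t+1}$ are not both zero, and (7) gives $E_{t+1}<E_t$.

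Now assume (a) and (b). By (7), $E_t$ is nonincreasing and converges, so $\mathbf{s}_t\to\mathbf{0}$ and $\lambda\mathbf{D}_{t+1}\to\mathbf{0}$. Each $\mathbf{x}_t^{(i)}$ stays within distance $\sqrt{E_0}$ of $\mathbf{x}_*^{(i)}$, so $\hat{\mathbf{s}}_t$ is bounded by (a). Hence (8) gives $\mathbf{r}_t^\top\hat{\mathbf{s}}_t\to0$.

This inner product is the sum of the nonnegative terms $(\mathbf{x}_t^{(i)}-\mathbf{x}_*^{(i)})^\top\hat{\mathbf{D}}\mathbf{h}^{(i)}(\mathbf{x}_t^{(i)})$, so each of them tends to zero. By (b) with $R=\sqrt{E_0}$, for every $i$ and every $\varepsilon>0$, the inequality $\|\mathbf{x}_t^{(i)}-\mathbf{x}_*^{(i)}\|\ge\varepsilon$ holds for only finitely many $t$. Therefore $E_t\to0$. ∎
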